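\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\J}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\wS}{\mathsf S}
\newcommand{\wR}{\mathsf r}
\newcommand{\we}{\mathsf e}

\begin{document}

\title[Equilibrium of Elephant-Reinforced Networks]
{Convergence to Equilibrium for Elephant Reinforced Galves--L\"ocherbach Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Papageorgiou's Elephant reinforced Galves--L\"ocherbach networks,
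with a uniformly dissipative leak and monotone Lipschitz firing rates that are
summable at rest and compatible with the reset. We assume that the weighted
synaptic output of a neuron is uniformly bounded, and that the leak dominates
only the part of it sent outside some finite set. This suffices for
exponential Wasserstein contraction in every prescribed reinforcement
environment, and the threshold is optimal. We then treat the endogenous
process. For every memory parameter $p<1$, its membrane potentials converge in
law to the equilibrium of the unreinforced network. For finite networks, and
for infinite ones under two further summability conditions, the rate from an
empty history is $t^{-1}$, $t^{-1}\log t$ or $t^{4p-4}$, according as $p<3/4$,
$p=3/4$ or $p>3/4$. An example attains these rates for every such $p\neq1/2$.
\end{abstract}

\maketitle

\section{Introduction}

A leaky spiking neuron forgets its past quickly, since its potential decays
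between spikes and is erased when it fires. A reinforced synapse keeps a record
of everything it has transmitted. This paper determines how the two mechanisms
combine over long times in the network introduced by Papageorgiou \cite{P26}.

The reinforcement is that of the Elephant Random Walk of Sch\"utz and Trimper
\cite{ST}, whose next step has conditional mean $2p-1$ times the average of the
earlier steps. The walk is diffusive for $p<3/4$ and superdiffusive for $p>3/4$.
It has been analysed through urns \cite{BB} and through a martingale
\cite{Bercu,CGS} that we also use. Mean-square bounds for the biases of a
coordinate-wise variant are given in \cite{EP}.

The neurons follow a continuous-time version of the Galves--L\"ocherbach model
\cite{GL}. For several finite excitatory models without reinforcement,
ergodicity or extinction is known with no smallness condition on the weights
\cite{RT,DO,HKL,BT}. For infinite networks, Wasserstein contraction was proved
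in \cite{P19}, by a coupling adapted from \cite{DLO}, when the leak of each
neuron dominates its synaptic output.

In the model of \cite{P26}, each input received by neuron $j$ is excitatory or
inhibitory according to the Elephant rule, applied to the number $N^j_t$ and the
signed sum $S^j_t$ of its earlier inputs. Theorem~5.5 of \cite{P26} gives
exponential contraction of the potentials $X_t$ in a weighted Wasserstein
distance $W_{1,H}$. It has two restrictions. The leak must again dominate the
output of every neuron, and $(N_t,S_t)$ must be replaced by a prescribed
deterministic profile. As pointed out in \cite[Remarks~1.1 and~5.6]{P26}, the
theorem does not cover the endogenous process $(X,N,S)$. The contraction
theorem of \cite{NPS}, for a finite model with reinforced thresholds, has
restrictions of the same two kinds. We address both for the model of \cite{P26}.

Throughout, the leak has rate at least $a>0$. The firing rates are monotone,
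Lipschitz, summable at rest and compatible with the reset, and the weighted
output of a neuron is uniformly bounded. Our first result,
Theorem~\ref{thm:contraction}, shows that exponential contraction then requires
only $C_\infty<a$, where $C_\infty$ measures the output sent outside large
finite sets. It can fail when $C_\infty=a$. One has $C_\infty=0$ for every
network covered by \cite[Theorem~5.5]{P26} and for every finite network. The
same is true when the Lipschitz constants are summable and the amplitudes and
firing thresholds are bounded, however large the bound. The theorem also
allows the environment to be random and to depend on the past.

The next results concern the endogenous process, still with $C_\infty<a$. Let
$\pi$ be the invariant law of the network with fair independent signs.
Theorem~\ref{thm:endogenous} shows that $\Law(X_t)\to\pi$ in $W_{1,H}$ for every
$p<1$ and every initial history. For $p=1$ the law converges exponentially fast
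to a mixture of equilibria. Theorem~\ref{thm:sharp} gives the rate for finite
networks, and for infinite ones satisfying the summability conditions
\eqref{eq:B} and \eqref{eq:C}. If $p<1$, the initial counters are bounded and
$S_0=0$, then for large $t$
\[
W_{1,H}\bigl(\Law(X_t),\pi\bigr)\leq C
\begin{cases}
t^{-1},&p<3/4,\\
t^{-1}\log t,&p=3/4,\\
t^{4p-4},&p>3/4.
\end{cases}
\]
An unbalanced initial history adds a term $Ct^{2p-2}$. The displayed rate is the
square of the one given by the coupling.

Finally, Theorem~\ref{thm:optimal} shows that these bounds are attained for
$p\neq1/2$, by a network that satisfies all hypotheses of
\cite[Theorem~5.5]{P26}. The exponential rate of that theorem therefore does not
in general survive the passage to the endogenous process, unless
$p\in\{1/2,1\}$.

Our coupling is the one used in \cite{P19,P26}. We retain a negative term
produced by the reset, and we measure the discrepancy by a concave function of
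the distance. The latter idea goes back to Chen and Wang and to Hairer and
Mattingly; see Eberle \cite{Eberle} and the references there, and \cite{BCGMZ}
for a piecewise-deterministic example. Using the reset to bound the potentials
is familiar from \cite{DGLP}. Our treatment of the slowly varying reinforcement
is a form of the Poisson-equation method of stochastic approximation \cite{BMP}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:moments} gives
moment bounds uniform in time. Contraction is proved in
Section~\ref{sec:contraction}. Section~\ref{sec:reinforcement} estimates the
reinforcement variables. Sections~\ref{sec:endogenous} and~\ref{sec:sharp} treat
the endogenous process, and Section~\ref{sec:optimal} contains the lower bounds.

\begin{remark}
The counters typically tend to infinity, so convergence to equilibrium always
refers to the component $X_t$ of the endogenous process. Our contraction
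estimate has a prefactor in the distance $H$, and prefactor one in an equivalent
distance. Where \cite[Theorem~5.5]{P26} applies, its explicit exponent may be
better than ours. Without \eqref{eq:C} we obtain only the slower rate of
Theorem~\ref{thm:endogenous}, and we do not know whether \eqref{eq:C} can be
removed from Theorem~\ref{thm:sharp}.
\end{remark}

\section{The Elephant--Galves--L\"ocherbach model}
\label{sec:model}

The set $I$ of neurons is finite or equal to $\mathbb N$. For $k\neq j$, let
$w_{kj}\geq0$ and $v_{kj}\geq0$ be the excitatory and inhibitory amplitudes from
$k$ to $j$. Put
\[
\mathcal N_k:=\{j\neq k:w_{kj}+v_{kj}>0\},
\qquad
\mathcal P_j:=\{k:j\in\mathcal N_k\}.
\]
Each $\mathcal N_k$ is assumed finite. In the absence of spikes, the potentials
$x\in\mathbb R_+^I$ follow the flow $\Phi_t$ of $\dot x^i=-a_ig(x^i)$. Neuron $k$
fires at rate $\phi_k(x^k)$. Signs $\varepsilon\in\{-1,+1\}^{\mathcal N_k}$ are
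then drawn, and $x$ is replaced by
\[
(\Delta_k^\varepsilon x)^j:=
\begin{cases}
0,&j=k,\\
x^j+w_{kj},&j\in\mathcal N_k,\ \varepsilon_j=+1,\\
(x^j-v_{kj})_+,&j\in\mathcal N_k,\ \varepsilon_j=-1,\\
x^j,&\text{otherwise}.
\end{cases}
\]

In the \emph{endogenous process}, such a spike also adds $(1,\varepsilon_j)$ to
$(N^j,S^j)$ for each $j\in\mathcal N_k$. Given the past, the signs are
independent, and $\varepsilon_j$ has mean $\alpha r^j_{t-}$, where
\[
\alpha:=2p-1\in[-1,1],\qquad r^j_t:=S^j_t/N^j_t,\qquad 0/0:=0.
\]
The initial state is deterministic. The integers $N_0^j,S_0^j$ satisfy
$|S^j_0|\leq N^j_0$ and have the same parity.

\subsection{Assumptions}

The following conditions are in force throughout.
\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item The function $g$ is locally Lipschitz, $g(0)=0$, and for some $a>0$,
\[
a_i\bigl(g(y)-g(x)\bigr)\geq a(y-x),\qquad 0\leq x\leq y,\ i\in I.
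\]
\item Each $\phi_i:\mathbb R_+\to\mathbb R_+$ is nondecreasing and
$\ell_i$-Lipschitz for a given $\ell_i>0$, and $C_0:=\sum_i\phi_i(0)<\infty$.
There are thresholds $\theta_i\geq0$ such that
\begin{equation}\label{eq:reset}
(x-\theta_i)\bigl(\phi_i(y)-\phi_i(x)\bigr)\leq\phi_i(y)(y-x),
\qquad 0\leq x\leq y.
\end{equation}
\item With $c_{kj}:=\max\{w_{kj},v_{kj}\}$ for $j\neq k$ and $c_{kk}:=\theta_k$,
\[
C_*:=\sup_k\sum_j\ell_jc_{kj}<\infty,
\qquad
C_\infty:=\inf_{F\text{ finite}}\ \sup_k\sum_{j\notin F}\ell_jc_{kj}<a.
\]
\end{enumerate}
Condition \eqref{eq:reset} holds whenever $\phi_i$ is concave on
$[\theta_i,\infty)$. This includes linear, threshold-linear and logistic rates.
For polynomial rates of convergence we shall also assume
\begin{equation}\label{eq:B}
\sum_jb_j<\infty,\qquad b_j:=\ell_j\sup_kc_{kj}.
\end{equation}
This implies (A3), with $C_\infty=0$. It holds if $I$ is finite, and also if
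$\sum_j\ell_j<\infty$ and $\sup_{k,j}c_{kj}<\infty$. It is unaffected when all
amplitudes are multiplied by a constant.

Define
\[
h(x):=\sum_i\ell_ix^i,\qquad V:=1+h,\qquad H(x,y):=\sum_i\ell_i|x^i-y^i|.
\]
All initial potentials lie in $\mathcal X_h:=\{h<\infty\}$, which is complete and
separable for $H$. Lipschitz constants on $\mathcal X_h$ refer to $H$, and
$W_{1,H}$ is the associated $1$-Wasserstein distance. The total and incoming
intensities
\[
\Lambda(x):=\sum_k\phi_k(x^k),\qquad
\Lambda_j(x):=\sum_{k\in\mathcal P_j}\phi_k(x^k)
\]
are $1$-Lipschitz and at most $C_0+h$. Each $\Delta_k^\varepsilon$ is
$1$-Lipschitz, and
\begin{equation}\label{eq:jumps}
h(\Delta_k^\varepsilon x)\leq h(x)+C_*,\qquad
H(\Delta_k^\varepsilon x,x)\leq h(x)+C_*.
\end{equation}
Reversing $\varepsilon_j$ changes only coordinate $j$ of
$\Delta_k^\varepsilon x$, by at most $2c_{kj}$.

\begin{remark}\label{rem:comparison}
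The hypotheses of \cite[Theorem~5.5]{P26} imply (A1)--(A3) and \eqref{eq:B}.
They include (A2) with $\theta_i=0$, the bounds $g(y)-g(x)\geq k_1(y-x)$ and
$\sup_ia_i<\infty$, and the weak-coupling condition
\begin{equation}\label{eq:weak}
d:=k_1\inf_k\Bigl(a_k-\frac1{q_k}\sum_jq_jc_{kj}\Bigr)>0,
\end{equation}
for summable weights $q_i$ comparable with $\ell_i$. Thus (A1) holds with $a=d$,
and
\[
\sum_jb_j\leq C\sum_k\sum_jq_jc_{kj}\leq C\sum_ka_kq_k<\infty.
\]
The distance used in \cite{P26} is equivalent to $H$.
\end{remark}

\subsection{Networks with a predictable bias}

On a filtered probability space, let $\Pi^k$, $k\in I$, be independent
$(\mathcal F_t)$-Poisson measures with atoms $(t,z,U)$. The pairs
$(t,z)\in\mathbb R_+^2$, which we call the \emph{clocks}, have Lebesgue
intensity. The marks $U$ are uniform on $[-1,1]^{\mathcal N_k}$.

A \emph{bias} is a predictable process $m_t\in[-1,1]^I$. In the \emph{network
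with bias $m$}, neuron $k$ fires at the atoms of $\Pi^k$ with
$z\leq\phi_k(X^k_{t-})$, and $\varepsilon_j=+1$ exactly when $U_j\leq m^j_t$.
Hence $\varepsilon_j$ has conditional mean $m^j_t$. The endogenous process has
$m_t=\alpha r_{t-}$. A prescribed reinforcement profile, in the sense of
\cite{P26}, gives a deterministic bias. All networks are driven by the same
measures $\Pi^k$, with $\mathcal F_0$-measurable initial states.

For $m\in[-1,1]^I$, let $\E^m_\varepsilon$ denote expectation over independent
signs with means $m^j$, and set
\[
\J^mf(x):=\sum_k\phi_k(x^k)
\bigl[\E^m_\varepsilon f(\Delta_k^\varepsilon x)-f(x)\bigr].
\]
We write $P^m_t$ for the semigroup with constant bias $m$, and $P_t:=P^0_t$.
The norm of $L^\gamma(\PP)$ is $\|\cdot\|_\gamma$. Constants $C$ may depend on
the network, on $p$, on $\gamma$ and, from Section~\ref{sec:reinforcement} on, on
the initial state. They do not depend on time, on the neuron or on the bias.

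\section{Non-explosion and uniform moment bounds}
\label{sec:moments}

After $n$ spikes the total intensity is at most $C_0+h(X_0)+nC_*$. For any bias,
the number of spikes is therefore dominated by a linear birth process. There is
no explosion, and on bounded intervals the number of spikes has conditional
moments bounded by polynomials in $h(X_0)$. This justifies the compensation
formula for all polynomially bounded integrands used below.

We now reduce the weights of finitely many neurons. Fix $c\in(C_\infty,a)$ and
put $\kappa_0:=(a-c)/2$. Choose a finite set $F$ and $\delta\in(0,1]$ with
\[
\sup_k\sum_{j\notin F}\ell_jc_{kj}+\delta C_*\leq c.
\]
From now on $q_j:=\delta\ell_j$ for $j\in F$, and $q_j:=\ell_j$ otherwise. Let
$h_q$ and $H_q$ be defined as $h$ and $H$, with these weights. Then
\begin{equation}\label{eq:weights}
\sup_k\sum_jq_jc_{kj}\leq c,\qquad
\delta h\leq h_q\leq h,\qquad \delta H\leq H_q\leq H.
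\end{equation}
Along the flow, $h_q$ and $H_q$ are convergent sums of nonincreasing absolutely
continuous functions. They are thus absolutely continuous, and by (A1) their
derivatives are at most $-ah_q$ and $-aH_q$.

\begin{proposition}\label{prop:moments}
For every integer $\gamma\geq1$, every bias and every initial state $x$,
\[
\E V(X_t)^\gamma\leq C\bigl(1+e^{-\kappa_0t}V(x)^\gamma\bigr),\qquad t\geq0.
\]
\end{proposition}

\begin{proof}
A spike of $k$ changes $h_q$ by at most $c-q_kx^k$. For $k\in F$ this is positive
only if $\ell_kx^k<c/\delta$. The spikes that increase $h_q$ therefore have total
rate at most $C_0+|F|c/\delta+h_q$. The drift of $h_q^\gamma$ is at most
\[
-\gamma ah_q^\gamma+\bigl(C_0+|F|c/\delta+h_q\bigr)
\bigl[(h_q+c)^\gamma-h_q^\gamma\bigr].
\]
This polynomial in $h_q$ has leading term $-\gamma(a-c)h_q^\gamma$, so it is at
most $C-\kappa_0h_q^\gamma$. Apply Dynkin's formula to
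$e^{\kappa_0t}h_q(X_t)^\gamma$ and use \eqref{eq:weights}.
\end{proof}

\begin{corollary}\label{cor:martingale}
Let $M$ be the compensated sum of jumps that occur at the spike times $u$ of $X$
and have size at most $CV(X_{u-})$. Then $\|M_t\|_\gamma\leq C(x)\sqrt t$ for
$t\geq1$.
\end{corollary}

\begin{proof}
For $\gamma\geq2$, Kunita's inequality \cite[Theorem~4.4.23]{App} gives
\[
\E|M_t|^\gamma\leq C\,\E\langle M\rangle_t^{\gamma/2}
+C\,\E\sum_{u\leq t}|M_u-M_{u-}|^\gamma.
\]
Since $\Lambda\leq CV$, Minkowski's inequality and
Proposition~\ref{prop:moments} bound the right-hand side by
$C(x)(t^{\gamma/2}+t)$.
\end{proof}

\section{Wasserstein contraction beyond weak coupling}
\label{sec:contraction}

We first observe that \eqref{eq:reset} implies a stronger form of itself.

\begin{lemma}\label{lem:reset}
For $0\leq x\leq y$, we have
$(x-\theta_i)(\phi_i(y)-\phi_i(x))\leq\phi_i(x)(y-x)$.
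\end{lemma}

\begin{proof}
Only $x>\theta_i$ needs an argument. Dividing \eqref{eq:reset} by $y-x$ and
letting $y\downarrow x$ gives $(x-\theta_i)\phi_i'(x)\leq\phi_i(x)$ almost
everywhere. Hence the locally Lipschitz function $\phi_i(x)/(x-\theta_i)$ is
nonincreasing on $(\theta_i,\infty)$. The claim is a rearrangement of
$(x-\theta_i)\phi_i(y)\leq(y-\theta_i)\phi_i(x)$.
\end{proof}

Consider two networks with current states $x,y$ and current biases
$m,\widehat m$. Neuron $k$ fires in both at rate $\underline\phi_k$, and in
exactly one at rate $\sigma_k$, where
\[
\underline\phi_k:=\min\{\phi_k(x^k),\phi_k(y^k)\},\qquad
\sigma_k:=|\phi_k(x^k)-\phi_k(y^k)|.
\]
Let $\mathcal L_2$ be the generator of this coupling, and define
\[
D:=\sum_k\underline\phi_k\sum_{j\in\mathcal N_k}\ell_jc_{kj}|m^j-\widehat m^j|.
\]

\begin{lemma}\label{lem:generator}
Let $K_1:=\delta^{-1}\max\{c,|F|c^2\}$ and $\vartheta:=2/(a\delta)$. Then
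\begin{align}
\mathcal L_2H_q&\leq-2\kappa_0H_q+K_1\min\{H_q,1\}+D,\label{eq:gen1}\\
\mathcal L_2\bigl(1-e^{-\vartheta H_q}\bigr)
&\leq-H_qe^{-\vartheta H_q}+\vartheta D.\label{eq:gen2}
\end{align}
\end{lemma}

\begin{proof}
Fix $k$. By symmetry, suppose that $d_k:=y^k-x^k\geq0$. A common spike of $k$
changes $H_q$ by at most $-q_kd_k+Y_k$, where
\[
Y_k:=\sum_{j\in\mathcal N_k}2\ell_jc_{kj}
\one_{\{\varepsilon_j\neq\widehat\varepsilon_j\}}.
\]
The two signs at $j$ differ with probability $|m^j-\widehat m^j|/2$, so
$\sum_k\underline\phi_k\E Y_k=D$.

An unmatched spike of $k$ takes place in the second network. By
\eqref{eq:weights} and $c_{kk}=\theta_k$, it changes $H_q$ by at most
\[
q_k(x^k-d_k)+\sum_{j\neq k}q_jc_{kj}\leq q_k(x^k-\theta_k)+c-q_kd_k.
\]
Lemma~\ref{lem:reset} says that
$\sigma_k(x^k-\theta_k)\leq\underline\phi_kd_k$. The total contribution of the
spikes of $k$ to $\mathcal L_2H_q$ is therefore at most
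\[
\sigma_k(c-q_kd_k)+\underline\phi_k\E Y_k.
\]
Recall that $\sigma_k\leq\ell_kd_k$. For $k\notin F$, the first term is at most
$cq_kd_k$. For $k\in F$, it is at most
\[
\delta^{-1}q_kd_k(c-q_kd_k)_+\leq\delta^{-1}\min\{cq_kd_k,c^2\}.
\]
Summing over $k$ and adding the flow term $-aH_q$ gives \eqref{eq:gen1}.

For \eqref{eq:gen2}, the flow contributes at most
$-a\vartheta H_qe^{-\vartheta H_q}$. Unmatched spikes have total rate at most
$H_q/\delta$. Each increases $1-e^{-\vartheta H_q}$ by at most
$e^{-\vartheta H_q}$, because this function never exceeds $1$. A common spike of
$k$ increases it by at most $\vartheta Y_k$. Finally,
$a\vartheta-1/\delta=1/\delta\geq1$.
\end{proof}

\begin{theorem}\label{thm:contraction}
Assume \textnormal{(A1)--(A3)}. There are $\kappa>0$ and $C_1<\infty$ such that
any two networks $X,\widehat X$, with arbitrary predictable biases, satisfy
\begin{equation}\label{eq:main}
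\E H(X_t,\widehat X_t)\leq C_1e^{-\kappa t}\,\E H(X_0,\widehat X_0)
+C_1\int_0^te^{-\kappa(t-u)}\,\E D_u\,du.
\end{equation}
Here $D_u$ is the value of $D$ at time $u$. In particular, if $P^\eta_{0,t}$ is
the transition kernel in a prescribed reinforcement profile $\eta$, and $h$ is
integrable under $\mu$ and $\nu$, then
\begin{equation}\label{eq:contraction}
W_{1,H}(\mu P^\eta_{0,t},\nu P^\eta_{0,t})\leq C_1e^{-\kappa t}W_{1,H}(\mu,\nu),
\qquad t\geq0.
\end{equation}
The constants do not depend on $\eta$ or $p$. Moreover, \eqref{eq:contraction}
holds with prefactor one for a metric $\rho$ with
$\delta H\leq\rho\leq\delta C_1H$.
\end{theorem}

\begin{proof}
Set
\[
K_2:=K_1e^{\vartheta K_1/\kappa_0},\qquad
\rho:=H_q+K_2\bigl(1-e^{-\vartheta H_q}\bigr),\qquad K_3:=1+K_2\vartheta.
\]
As an increasing concave function of $H_q$ vanishing at zero, $\rho$ is a metric.
Also $H_q\leq\rho\leq K_3H_q$. If $H_q\geq K_1/\kappa_0$, then
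$K_1\leq\kappa_0H_q$. Otherwise $K_1H_q\leq K_2H_qe^{-\vartheta H_q}$. In both
cases, Lemma~\ref{lem:generator} gives
\[
\mathcal L_2\rho\leq-\kappa_0H_q+K_3D\leq-\kappa\rho+K_3D,
\qquad\kappa:=\kappa_0/K_3.
\]
Dynkin's formula for $e^{\kappa t}\rho(X_t,\widehat X_t)$, applied conditionally
on $\mathcal F_0$, yields
\[
\E\rho(X_t,\widehat X_t)\leq e^{-\kappa t}\,\E\rho(X_0,\widehat X_0)
+K_3\int_0^te^{-\kappa(t-u)}\,\E D_u\,du.
\]
This proves \eqref{eq:main} with $C_1:=K_3/\delta$. For equal biases $D=0$, and
the remaining assertions follow by optimizing over the initial coupling.
\end{proof}

\begin{corollary}\label{cor:invariant}
For each $m\in[-1,1]^I$, the semigroup $P^m_t$ has a unique invariant probability
measure $\pi^m$ on $\mathcal X_h$. For every $\gamma$ we have
$\sup_m\pi^m(V^\gamma)<\infty$, and
\[
W_{1,H}\bigl(P^m_t(x,\cdot),\pi^m\bigr)\leq CV(x)e^{-\kappa t}.
\]
If $f$ is $1$-Lipschitz, then $P^m_tf$ is $C_1e^{-\kappa t}$-Lipschitz.
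\end{corollary}

\begin{proof}
The maps $\mu\mapsto\mu P^m_t$, $t>0$, are commuting strict contractions for
$W_{1,\rho}$ on the complete space of laws with $\mu(h)<\infty$. They have a
common fixed point $\pi^m$, which attracts every $P^m_t(x,\cdot)$. It is
therefore the only invariant law. Its moments are bounded by
Proposition~\ref{prop:moments} and Fatou's lemma. The rest follows from
\eqref{eq:main}.
\end{proof}

The strict inequality in (A3) cannot be relaxed.

\begin{proposition}\label{prop:threshold}
For every $a>0$ there is a network satisfying \textnormal{(A1)},
\textnormal{(A2)}, $\sum_i\ell_i<\infty$ and $C_*=C_\infty=a$, and a constant
profile, for which \eqref{eq:contraction} fails for all $C_1<\infty$ and
$\kappa>0$.
\end{proposition}

\begin{proof}
Arrange the neurons in a rooted tree in which each vertex of generation
$n\geq0$ has $2^n$ children. Take any summable $\ell_i>0$, and let $g(x)=x$,
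$a_i=a$, $\phi_i(x)=\ell_ix$ and $\theta_i=0$. If $k$ is in generation $n$ and
$j$ is its child, put $w_{kj}=a2^{-n}/\ell_j$. All other amplitudes vanish. Then
$C_*=C_\infty=a$. Take $p=1$ and the profile $N^j=S^j=1$, so that $m\equiv1$.

Let $x$ be positive at the root and zero elsewhere. Every neuron fires at most
once. When a neuron of generation $n$ fires, each of its children later fires
with probability $1-\exp(-2^{-n})$. Since
\[
2^n\bigl(1-\exp(-2^{-n})\bigr)\geq1-2^{-n-1},
\]
the mean number of spikes in a generation is bounded away from zero. The mean
total number of spikes, which equals $\int_0^\infty\E h(X_t)\,dt$, is therefore
infinite. The zero configuration is absorbing, so
$\E h(X_t)=W_{1,H}(P^m_t(x,\cdot),P^m_t(0,\cdot))$. This distance cannot decay
exponentially.
\end{proof}

\section{Moment estimates for the reinforcement variables}
\label{sec:reinforcement}

Put $\pi:=\pi^0$, and let $\lambda_j:=\pi(\Lambda_j)$ be the stationary rate of
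inputs to $j$ in the unreinforced network. Note that
$\sup_j\lambda_j\leq\pi(\Lambda)<\infty$. In this section $p<1$. Define
$\omega(t)>0$ by
\begin{equation}\label{eq:omega}
\omega(t)^2:=
\begin{cases}
(1+t)^{-1},&p<3/4,\\
(1+t)^{-1}\log(e+t),&p=3/4,\\
(1+t)^{4p-4},&p>3/4.
\end{cases}
\end{equation}
The function $\omega$ decreases, while $(1+t)\omega(t)^2$ is nondecreasing. Hence
\begin{equation}\label{eq:omega-scale}
s\,\omega(st)^2\leq\max\{s,1\}\,\omega(t)^2,\qquad
\sum_{0\leq n\leq t}\omega(n)\leq2(1+t)\omega(t).
\end{equation}

Let $(\wS_n)_{n\geq n_0}$ be an Elephant walk with a given admissible starting
value. Its steps are $\we_n$, and $\wR_n:=\wS_n/n$, so that $\we_{n+1}$ has
conditional mean $\alpha\wR_n$. Set
\[
R_t:=\sup\bigl\{|\wR_n|:n\geq\max\{t,n_0\}\bigr\},\qquad
\beta_0:=0,\qquad\beta_n:=\frac{\Gamma(n)}{\Gamma(n+\alpha)}\quad(n\geq1),
\]
with $1/\Gamma(0)=0$. Then $\beta_n=n^{-\alpha}(1+O(1/n))$. The next lemma is a
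standard use of the martingale of \cite{Bercu,CGS}.

\begin{lemma}\label{lem:erw}
The sequence $\beta_n\wS_n$ is a martingale. For all $t\geq0$ we have
$\|R_t\|_\gamma\leq C\omega(t)$, where $C$ depends only on $p$, $\gamma$ and an
upper bound for $n_0$.
\end{lemma}

\begin{proof}
The increments of $\beta_n\wS_n$ equal $\beta_{n+1}(\we_{n+1}-\alpha\wR_n)$. They
are centred and bounded by $2\beta_{n+1}$. For $n\geq\max\{n_0,2\}$ and
$\gamma\geq2$, the inequalities of Doob and Burkholder give
\[
\Bigl\|\max_{n\leq i\leq2n}|\wR_i|\Bigr\|_\gamma
\leq Cn^{\alpha-1}\Bigl(\sum_{i=1}^{2n}i^{-2\alpha}\Bigr)^{1/2}\leq C\omega(n).
\]
Sum over dyadic blocks, using $\sum_{l\geq0}\omega(2^ln)\leq C\omega(n)$. For
bounded $t$, use $R_t\leq1$.
\end{proof}

The marks $U_j$ read by neuron $j$ at its successive inputs are independent and
uniform. If there are only finitely many, we complete the sequence with
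auxiliary independent marks. They define an Elephant walk $\wS^j$, started from
$S^j_0$ at $n_0=N_0^j$, such that the endogenous process satisfies
$S^j_t=\wS^j_{N^j_t}$. We write $\wR^j_n$ and $R^j_t$ for the associated
quantities. No independence between $\wS^j$ and $N^j_t$ is assumed.

The following perturbation formula requires no smoothness of $f$.

\begin{lemma}\label{lem:duhamel}
Let $Z$ be a network with bias $m$ such that $h(Z_0)$ has all moments. Let $f$ be
measurable with $|f|\leq CV^\gamma$, and put $f_u:=P_{t-u}f$. Between spikes,
$u\mapsto f_u(Z_u)$ is absolutely continuous with derivative $-\J^0f_u(Z_u)$. At
a spike it jumps by $f_u(Z_u)-f_u(Z_{u-})$. Consequently, for $s\leq t$,
\begin{equation}\label{eq:duhamel}
\E f(Z_t)=\E f_s(Z_s)+\int_s^t\E\bigl[(\J^{m_u}-\J^0)f_u(Z_u)\bigr]du.
\end{equation}
\end{lemma}

\begin{proof}
Proposition~\ref{prop:moments} gives $|f_u|\leq CV^\gamma$. Let
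$x_u:=\Phi_{u-s}x$ and $e(u):=\exp(-\int_s^u\Lambda(x_{u'})\,du')$. Conditioning
the unbiased network on its first spike shows that
\[
e(u)f_u(x_u)=e(t)f(x_t)
+\int_u^te(u')\bigl(\J^0f_{u'}+\Lambda f_{u'}\bigr)(x_{u'})\,du'.
\]
So $f_u(x_u)$ is absolutely continuous, with derivative $-\J^0f_u(x_u)$. This
proves the pathwise assertions. The jumps have compensator
$\J^{m_u}f_u(Z_u)\,du$, which gives \eqref{eq:duhamel}.
\end{proof}

\begin{proposition}\label{prop:counter}
Assume \eqref{eq:B} and $\sup_jN^j_0<\infty$. For the endogenous process,
\[
\|N^j_t-\lambda_jt\|_\gamma\leq Ct\,\omega(t),\qquad t\geq1,\ j\in I.
\]
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:martingale}, $N^j_t$ differs from
$\int_0^t\Lambda_j(X_u)\,du$ by $O(\sqrt t)$ in every $L^\gamma$. In particular
$\|N^j_t\|_\gamma\leq Ct$. Since $\sqrt t\leq Ct\omega(t)$, it suffices to study
this integral.

Let $G_u:=\int_0^{t-u}P_s\Lambda_j\,ds$. By Corollary~\ref{cor:invariant}, $G_u$
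is $(C_1/\kappa)$-Lipschitz and $|G_0(X_0)-\lambda_jt|\leq C$. Apply the pathwise
part of Lemma~\ref{lem:duhamel} to $f=\Lambda_j$ with terminal time $t'$, and
integrate over $t'\in[0,t]$. We obtain
\[
\int_0^t\Lambda_j(X_u)\,du
=G_0(X_0)+M_t+\int_0^t(\J^{m_u}-\J^0)G_u(X_u)\,du,
\]
where $M$ is the compensated sum of the jumps $G_u(X_u)-G_u(X_{u-})$. By
\eqref{eq:jumps} and Corollary~\ref{cor:martingale},
$\|M_t\|_\gamma\leq C\sqrt t$. Changing the means of the signs one at a time gives
\[
\bigl|(\J^{m_u}-\J^0)G_u(X_u)\bigr|\leq C\sum_ib_i\Lambda_i(X_u)|r^i_{u-}|.
\]
Now $\int_0^t\Lambda_i(X_u)|r^i_u|\,du$ is the compensator of
\[
\sum_{N^i_0\leq n<N^i_t}|\wR^i_n|\leq\sum_{0\leq n\leq t}R^i_n+N^i_tR^i_t.
\]
The right-hand side has $L^\gamma$ norm at most $Ct\omega(t)$, by
Lemma~\ref{lem:erw}, \eqref{eq:omega-scale} and H\"older's inequality. By
Corollary~\ref{cor:martingale}, so does the compensator. These bounds are uniform
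in $i$, and $\sum_ib_i<\infty$.
\end{proof}

\begin{corollary}\label{cor:ratio}
Under the same assumptions, if $\lambda_j>0$ and $t\geq1$, then
\begin{gather}
\|r^j_t\|_\gamma\leq C\lambda_j^{-1}\omega(t),\qquad
\bigl\|(1+N^j_t)^{-1}\bigr\|_2\leq C\lambda_j^{-2}\omega(t)^2,\label{eq:ratio}\\
|\E r^j_t|\leq C\lambda_j^{-2}\bigl(\omega(t)^2+|S^j_0|\,t^{\alpha-1}\bigr).
\label{eq:mean}
\end{gather}
\end{corollary}

\begin{proof}
Put $\bar n:=\lambda_jt$ and $\zeta:=|N^j_t/\bar n-1|$, so that
$\|\zeta\|_\gamma\leq C\omega(t)/\lambda_j$. Either $N^j_t\geq\bar n/2$ or
$\zeta>1/2$. Hence
\[
|r^j_t|\leq R^j_{\bar n/2}+2\zeta,\qquad
(1+N^j_t)^{-1}\leq2/\bar n+4\zeta^2.
\]
The $\lambda_j$ are bounded, so $1/\bar n\leq C\lambda_j^{-2}\omega(t)^2$.
Together with Lemma~\ref{lem:erw} and \eqref{eq:omega-scale}, this gives
\eqref{eq:ratio}. It also gives \eqref{eq:mean} when $\bar n<1$.

Let $\bar n\geq1$ and $\chi:=\bar n^{\alpha-1}N^j_t\beta_{N^j_t}$. The process
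$\beta_{N^j_t}S^j_t$ has centred, polynomially bounded jumps, so it is a
martingale. Therefore
\[
\E[\chi r^j_t]=\bar n^{\alpha-1}\beta_{N^j_0}S^j_0.
\]
We claim that $|\chi-1|\leq C(\zeta+\zeta^2+1/\bar n)$. If $N^j_t<\bar n/2$, then
$\chi$ is bounded and $\zeta>1/2$. Otherwise
$\chi=y^{1-\alpha}(1+O(1/\bar n))$ with $y=N^j_t/\bar n$. Since
$0<1-\alpha\leq2$, we have $|y^{1-\alpha}-1|\leq|y^2-1|\leq2\zeta+\zeta^2$. The
claim follows, and hence
\[
|\E r^j_t|\leq C|S^j_0|\bar n^{\alpha-1}
+C\bigl(\|r^j_t\|_2\|\zeta\|_2+\|\zeta\|_2^2+1/\bar n\bigr).
\]
As $\lambda_j^{\alpha-1}\leq C\lambda_j^{-2}$, this proves \eqref{eq:mean}.
\end{proof}

\section{Convergence of the endogenous process}
\label{sec:endogenous}

For $p=1$ the limit involves a product measure $\mathsf Q$ on $[-1,1]^I$,
determined by the initial history. If $|S^j_0|<N^j_0$, then under $\mathsf Q$ the
variable $(1+m^j)/2$ has the Beta law with parameters $(N^j_0+S^j_0)/2$ and
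$(N^j_0-S^j_0)/2$. If $|S^j_0|=N^j_0>0$, then $m^j=r^j_0$. If $N^j_0=0$, then
$m^j$ is a fair sign.

\begin{theorem}\label{thm:endogenous}
Assume \textnormal{(A1)--(A3)}, and let $(X,N,S)$ be the endogenous process with
any admissible initial state.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $p<1$, then $W_{1,H}(\Law(X_t),\pi)\to0$ as $t\to\infty$.
\item If $p<1$, \eqref{eq:B} holds and $\sup_jN^j_0<\infty$, then
$W_{1,H}(\Law(X_t),\pi)\leq C\omega(t)$.
\item If $p=1$, then
$W_{1,H}\bigl(\Law(X_t),\int\pi^m\,\mathsf Q(dm)\bigr)\leq Ce^{-\kappa t}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii), apply \eqref{eq:main} with $\widehat X$ the unbiased network
started from $\pi$. Only the integral term needs attention. For almost every $u$,
we have $D_u\leq\sum_jD^j_u$, where
\[
D^j_u:=|r^j_u|\sum_{k\in\mathcal P_j}\ell_jc_{kj}
\min\{\phi_k(X^k_u),\phi_k(\widehat X^k_u)\}.
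\]

(i) By stationarity, $\E D^j_u\leq\sum_k\ell_jc_{kj}\int\phi_k(x^k)\,\pi(dx)$.
The sum of these bounds over $j$ is at most $C_*\pi(\Lambda)$. By dominated
convergence, it is enough to treat one $j$. For every $n$,
\[
D^j_u\leq C_*\Lambda_j(X_u)\one_{\{N^j_u<n\}}+C_*\Lambda_j(X_u)R^j_n.
\]
The counter $N^j$ has intensity $\Lambda_j(X_u)$, so
$\int_0^\infty\E[\Lambda_j(X_u)\one_{\{N^j_u<n\}}]\,du\leq n$. The convolution of
this integrable function with $e^{-\kappa u}$ tends to zero. By the
Cauchy--Schwarz inequality and Proposition~\ref{prop:moments},
\[
\limsup_{t\to\infty}\int_0^te^{-\kappa(t-u)}\,\E D^j_u\,du\leq C\|R^j_n\|_2.
\]
Let $n\to\infty$ and use Lemma~\ref{lem:erw}.

(ii) We have $D^j_u\leq b_j\Lambda_j(\widehat X_u)|r^j_u|$ and
$\int_0^te^{-\kappa(t-u)}\omega(u)\,du\leq C\omega(t)$. It therefore suffices to
prove
\begin{equation}\label{eq:uniform}
\E\bigl[\Lambda_j(\widehat X_u)|r^j_u|\bigr]\leq C\omega(u),
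\qquad u\geq2,\ j\in I.
\end{equation}
This is trivial if $\lambda_j=0$. Otherwise let
$E:=\{N^j_{u/2}<\lambda_ju/4\}\in\mathcal F_{u/2}$, so that
$|r^j_u|\leq\one_E+R^j_{\lambda_ju/4}$. The Markov property of $\widehat X$ and
Corollary~\ref{cor:invariant} give
\[
\E\bigl[\Lambda_j(\widehat X_u)\one_E\bigr]
\leq\lambda_j\PP(E)+Ce^{-\kappa u/2}
\leq\frac4u\bigl\|N^j_{u/2}-\lambda_ju/2\bigr\|_1+Ce^{-\kappa u/2}.
\]
This is at most $C\omega(u)$ by Proposition~\ref{prop:counter}. Two applications
of the Cauchy--Schwarz inequality give
\[
\E\bigl[\Lambda_j(\widehat X_u)R^j_{\lambda_ju/4}\bigr]
\leq\lambda_j^{1/2}\,\pi(\Lambda^2)^{1/4}\,\bigl\|R^j_{\lambda_ju/4}\bigr\|_4
\leq C\lambda_j^{1/2}\omega(\lambda_ju/4).
\]
This is at most $C\omega(u)$ by \eqref{eq:omega-scale}, which proves
\eqref{eq:uniform}.

(iii) We use the classical mixture representation of P\'olya's urn. Draw $m$ from
$\mathsf Q$ at time zero, and run the network with this constant bias. Given $m$,
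the likelihood of the times, labels and signs of the first $n$ spikes is a factor
not depending on $m$, multiplied by
\[
\prod_j\Bigl(\frac{1+m^j}2\Bigr)^{n_j^+}\Bigl(\frac{1-m^j}2\Bigr)^{n_j^-}.
\]
Here $n_j^\pm$ counts the signs $\pm1$ sent to $j$. The time and label of the next
spike carry no further information about $m$. Given all these observations, the
$m^j$ are thus independent, and Bayes' formula shows that they have means
$S^j/N^j$. The next signs then follow the Elephant rule with $\alpha=1$.

So this network has the law of the endogenous process, and
$\Law(X_t)=\int P^m_t(X_0,\cdot)\,\mathsf Q(dm)$. The claim follows from
Corollary~\ref{cor:invariant} and the convexity of $W_{1,H}$.
\end{proof}

\begin{remark}
No lower bound on the firing rates is needed. Some neurons may receive inputs
arbitrarily rarely, or only finitely often. For $p=1/2$ the bias vanishes, and the
convergence is exponential by Corollary~\ref{cor:invariant}.
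\end{remark}

\section{Sharp rates of convergence}
\label{sec:sharp}

The coupling pays for the absolute value of the bias, which is of order
$\omega(t)$. The law of $X_t$ is affected only through the mean and the square of
the bias. To prove this, let $I_+:=\{j:\lambda_j>0\}$ and assume \eqref{eq:B}
together with
\begin{equation}\label{eq:C}
\sum_{j\in I_+}\frac{\sqrt{b_j}}{\lambda_j^2}<\infty.
\end{equation}
Every finite network satisfies this condition. For infinite networks it can be
checked through $\lambda_j\geq\Lambda_j(0)$. For example, it holds for a
nearest-neighbour chain on $\mathbb N$ with bounded amplitudes of any size and
$\phi_j(x)=2^{-j}+32^{-j}x$.

\begin{lemma}\label{lem:silent}
In a network with initial law $\pi$ and any bias, almost surely no neuron outside
$I_+$ ever receives an input.
\end{lemma}

\begin{proof}
List the signs in the order in which they are used, by increasing target within
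each spike. For a finite word $\mathbf s$ in $\{-1,+1\}$, let $E_{\mathbf s}$ be
the event that the dynamics, fed with the letters of $\mathbf s$, sends an input
outside $I_+$ before running out of letters. This event depends only on the
initial state and the clocks.

In the unbiased network, the signs are fair coin tosses independent of the
initial state and the clocks. There the mean number of inputs to $j\notin I_+$
during $[0,t]$ is $\lambda_jt=0$. Hence $2^{-|\mathbf s|}\PP(E_{\mathbf s})=0$.
For any bias, an input outside $I_+$ forces one of the countably many events
$E_{\mathbf s}$.
\end{proof}

For a function $\Psi$ of the signs, let $\nabla_j\Psi$ be half the difference
between its values at $\varepsilon_j=+1$ and at $\varepsilon_j=-1$. Given a
$1$-Lipschitz function $f$, define
\[
\psi_j(x):=\sum_{k\in\mathcal P_j}\phi_k(x^k)\,
\E^0_\varepsilon\bigl[\nabla_jf(\Delta_k^\varepsilon x)\bigr],
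\qquad G^j_s:=P_s\psi_j-\pi(\psi_j).
\]
Put also $|m|_b:=\sum_j\sqrt{b_j}\,|m^j|$.

\begin{lemma}\label{lem:expansion}
We have $|\psi_j|\leq b_j\Lambda_j$. If $|m|_b<\infty$, then, with $C$ independent
of $f$,
\begin{gather}
\Bigl|(\J^m-\J^0)f-\sum_jm^j\psi_j\Bigr|\leq\Lambda\,|m|_b^2,\label{eq:taylor}\\
|G^j_s|\leq C\sqrt{b_j}\,e^{-\kappa s/2}V^2,\qquad
\bigl|(\J^m-\J^0)G^j_s\bigr|\leq C\sqrt{b_j}\,e^{-\kappa s/2}V^2|m|_b.
\label{eq:G}
\end{gather}
\end{lemma}

\begin{proof}
The map $m\mapsto\E^m_\varepsilon\Psi$ is affine in each coordinate, with partial
derivatives $\E^m_\varepsilon\nabla_j\Psi$. For
$\Psi(\varepsilon)=f(\Delta_k^\varepsilon x)$ we have
\[
|\nabla_j\Psi|\leq b_j,\qquad
|\nabla_i\nabla_j\Psi|\leq\min\{b_i,b_j\}\leq\sqrt{b_ib_j}.
\]
This gives the bound on $\psi_j$ and, by Taylor's formula, \eqref{eq:taylor}.

Since $\Delta_k^\varepsilon$ is $1$-Lipschitz,
\[
\bigl|\nabla_jf(\Delta_k^\varepsilon x)-\nabla_jf(\Delta_k^\varepsilon y)\bigr|
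\leq\min\{2b_j,H(x,y)\}\leq\sqrt{2b_jH(x,y)}.
\]
It follows that
\begin{align*}
|\psi_j(x)-\psi_j(y)|&\leq b_jH(x,y)+\Lambda(x)\sqrt{2b_jH(x,y)}\\
&\leq C\sqrt{b_j}\,\bigl(V(x)+V(y)\bigr)\sqrt{H(x,y)}.
\end{align*}
Apply this to two coupled unbiased networks. The Cauchy--Schwarz inequality,
Proposition~\ref{prop:moments} and \eqref{eq:main} give
\[
|G^j_s(x)-G^j_s(y)|
\leq C\sqrt{b_j}\,e^{-\kappa s/2}\bigl(V(x)+V(y)\bigr)\sqrt{H(x,y)}.
\]
Integration in $y$ against $\pi$ proves the first bound in \eqref{eq:G}. The same
estimate and \eqref{eq:jumps} show that
\[
\bigl|\nabla_iG^j_s(\Delta_k^\varepsilon x)\bigr|
\leq C\sqrt{b_ib_j}\,e^{-\kappa s/2}V(x).
\]
The second bound follows, because $\Lambda\leq CV$ and
$|\E^m_\varepsilon\Psi-\E^0_\varepsilon\Psi|\leq\sum_i|m^i|\max|\nabla_i\Psi|$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Assume \textnormal{(A1)}, \textnormal{(A2)}, \eqref{eq:B} and \eqref{eq:C}. Let
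$p<1$ and $\sup_jN^j_0<\infty$, and put $s_*:=\sup_j|S^j_0|$. Then the endogenous
process satisfies
\[
W_{1,H}\bigl(\Law(X_t),\pi\bigr)\leq C\bigl(\omega(t)^2+s_*t^{2p-2}\bigr),
\qquad t\geq1,
\]
with $\omega$ as in \eqref{eq:omega}.
\end{theorem}

\begin{proof}
Let $Z$ be the network with initial law $\pi$ and with the bias $\alpha r_{t-}$
generated by $X$. The two networks have the same bias, so \eqref{eq:main} gives
$\E H(X_t,Z_t)\leq Ce^{-\kappa t}$. It is therefore enough to study $\Law(Z_t)$.
By Lemma~\ref{lem:silent}, $Z$ is also the network with bias
\[
m^j_t:=\alpha r^j_{t-}\one_{\{j\in I_+\}}.
\]
By \eqref{eq:ratio} and \eqref{eq:C},
\begin{equation}\label{eq:bias}
\bigl\||m_t|_b\bigr\|_\gamma\leq C\omega(t),\qquad t\geq1.
\end{equation}

Fix a $1$-Lipschitz $f$, a neuron $j\in I_+$ and $u\geq2$. We first show that
$r^j_u$ and $\psi_j(Z_u)$ are nearly uncorrelated. Apply Lemma~\ref{lem:duhamel}
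and the product rule to $s\mapsto r^j_sG^j_{u-s}(Z_s)$. This gives
\begin{align*}
\E\bigl[r^j_uG^j_0(Z_u)\bigr]
={}&\E\bigl[r^j_{u/2}G^j_{u/2}(Z_{u/2})\bigr]
+\int_{u/2}^u\E\bigl[r^j_s(\J^{m_s}-\J^0)G^j_{u-s}(Z_s)\bigr]ds\\
&+\E\sum_{u/2<s\leq u}(r^j_s-r^j_{s-})\,G^j_{u-s}(Z_s).
\end{align*}
The updates of $r^j$ occur at rate $\Lambda_j(X_s)\leq CV(X_s)$ and have size at
most $2/(1+N^j_{s-})$. Also $V(Z_s)\leq CV(Z_{s-})$. By \eqref{eq:G}, the
right-hand side is bounded in absolute value by $C\sqrt{b_j}$ times
\[
e^{-\kappa u/4}+\int_{u/2}^ue^{-\kappa(u-s)/2}\,
\E\Bigl[V(Z_s)^2\Bigl(|r^j_s|\,|m_s|_b+\frac{V(X_s)}{1+N^j_s}\Bigr)\Bigr]ds.
\]
H\"older's inequality, Proposition~\ref{prop:moments}, \eqref{eq:ratio} and
\eqref{eq:bias} now yield
\[
\bigl|\E[r^j_u\psi_j(Z_u)]-\pi(\psi_j)\,\E r^j_u\bigr|
\leq C\sqrt{b_j}\,\lambda_j^{-2}\omega(u)^2.
\]

We have $|\pi(\psi_j)|\leq b_j\lambda_j\leq C\sqrt{b_j}$, and $\E r^j_u$ is
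controlled by \eqref{eq:mean}. Sum over $j\in I_+$ using \eqref{eq:C}, and bound
the remainder in \eqref{eq:taylor} by \eqref{eq:bias}. We obtain
\begin{equation}\label{eq:perturbation}
\bigl|\E\bigl[(\J^{m_u}-\J^0)f(Z_u)\bigr]\bigr|
\leq C\bigl(\omega(u)^2+s_*u^{\alpha-1}\bigr),\qquad u\geq2,
\end{equation}
uniformly over $1$-Lipschitz $f$.

Let $t\geq4$; smaller times are absorbed in the constant. Use \eqref{eq:duhamel}
with $s=t/2$, and apply \eqref{eq:perturbation} to the
$C_1e^{-\kappa(t-u)}$-Lipschitz function $P_{t-u}f$. Then
\[
|\E f(Z_t)-\pi(f)|\leq Ce^{-\kappa t/2}
+C\int_{t/2}^te^{-\kappa(t-u)}\bigl(\omega(u)^2+s_*u^{\alpha-1}\bigr)du.
\]
Since $\alpha-1=2p-2$, Kantorovich--Rubinstein duality completes the proof.
\end{proof}

\begin{remark}
For $p\leq1/2$, the term $s_*t^{2p-2}$ is absorbed by $\omega(t)^2$. For $p>1/2$
and $s_*>0$, it dominates. The bound therefore changes regime at $p=3/4$ for
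balanced histories, and at $p=1/2$ for unbalanced ones.
\end{remark}

\section{Optimality of the rates}
\label{sec:optimal}

The lower bounds come from the correlations between nearby steps of the walk.
Let $p<1$, and set
\[
\mu_1(n):=\alpha\,\E\wR_n,\qquad \mu_2(n):=\alpha^2\,\E\wR_n^2+\alpha/n,
\qquad\mu_i(n):=0\quad(i\geq3).
\]

\begin{lemma}\label{lem:correlation}
Let $n\geq\max\{n_0,1\}$, and write $\we_A:=\prod_{l\in A}\we_{n+l}$. Uniformly in
$L$ and in nonempty $A\subset\{1,\ldots,L\}$,
\[
\E\we_A=\mu_{|A|}(n)+O\bigl(L\omega(n)^3\bigr).
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega(n)$, and recall that $1/n\leq C\omega^2$. Let $l:=\max A$ and
$A':=A\setminus\{l\}$. Conditioning on the past of the last step and using
Lemma~\ref{lem:erw}, we find
\begin{equation}\label{eq:laststep}
\E[\wR_n^\gamma\we_A]=\alpha\,\E[\wR_n^\gamma\wR_{n+l-1}\we_{A'}]
=O(\omega^{\gamma+1}),\qquad\gamma=0,1,2.
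\end{equation}
Into the middle expression we insert the identity
\[
\wR_{n+l-1}=\wR_n+\frac1n\sum_{i=1}^{l-1}\we_{n+i}-\frac{l-1}n\,\wR_{n+l-1}.
\]
For $\gamma=1$ this gives
\begin{equation}\label{eq:one}
\E[\wR_n\we_A]=\alpha\,\E[\wR_n^2\we_{A'}]+O(L\omega^3)
=\alpha\,\E\wR_n^2\,\one_{\{|A|=1\}}+O(L\omega^3),
\end{equation}
where \eqref{eq:laststep} was applied to $A'$ if it is nonempty. For $\gamma=0$
it gives
\[
\E\we_A=\alpha\,\E[\wR_n\we_{A'}]
+\frac\alpha n\sum_{i=1}^{l-1}\E\we_{A'\triangle\{i\}}+O(L\omega^3).
\]
A term of the sum equals $1$ if $A'=\{i\}$, and is $O(\omega)$ otherwise. If $A'$
is nonempty, apply \eqref{eq:one} to the first term.
\end{proof}

\begin{theorem}\label{thm:optimal}
There is a network, satisfying the hypotheses of Theorem~\ref{thm:sharp} and
those of \cite[Theorem~5.5]{P26}, whose endogenous process started from $X_0=0$
has the following properties as $t\to\infty$.
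\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $p\in[0,1)\setminus\{1/2\}$ and $N_0=S_0=0$, then
$W_{1,H}(\Law(X_t),\pi)\asymp\omega(t)^2$.
\item If $p\in(1/2,1)$ and $N^i_0=S^i_0=1$ for all $i$, then
$W_{1,H}(\Law(X_t),\pi)\asymp t^{2p-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $I=\mathbb N$, $g(x)=x$, $a_i=2$, $\theta_i=0$ and $w_{12}=1$, with all other
amplitudes zero. For a parameter $\tau\in[0,1]$, let
\[
\phi_1(x)=\phi_2(x)=1+\tau\min\{x,1\},\qquad\ell_1=\ell_2=1.
\]
The neurons $i\geq3$ are isolated, with $\phi_i(x)=\ell_ix$ and $\ell_i=2^{-i}$.
Conditions \eqref{eq:B} and \eqref{eq:C} are immediate. For $\tau>0$ the
hypotheses of \cite[Theorem~5.5]{P26} hold with the weights $\ell_i$, and $d=1$ in
\eqref{eq:weak}. The upper bounds come from Theorem~\ref{thm:sharp}. For the lower
bounds, write $j=2$ and use the $1$-Lipschitz function $f(x):=\exp(-x^j)$.

Neuron $1$ stays at potential zero, so it fires at the points of its clock with
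$z\leq1$. The walk $\wS^j$ is therefore independent of the clocks. Extend the
clocks to negative times. Let $t-T$ be the time of the last point before $t$ of
the clock of $j$ with $z\leq1$. Let $L$ be the number of points with $z\leq1$ of
the clock of neuron $1$ in $(t-T,t]$. Then $T$ is a standard exponential variable,
and $\PP(L=l)=2^{-l-1}$ for $l\geq0$.

On $\{T<t\}$, neuron $j$ is reset at time $t-T$. Hence
\[
f(X_t)=\Psi(\we_{n+1},\ldots,\we_{n+L}),\qquad n:=N^j_{t-T},
\]
for a function $\Psi:\{-1,+1\}^L\to[0,1]$ determined by the clocks in $(t-T,t]$.
The index $n$ is also a function of the clocks, and the law of $(T,L,\Psi)$ does
not depend on $t$. Expand
\[
\Psi(\varepsilon)=\sum_{A\subset\{1,\ldots,L\}}\widehat\Psi(A)
\prod_{l\in A}\varepsilon_l,
\qquad \xi_i:=\sum_{|A|=i}\widehat\Psi(A).
\]
Parseval's identity gives $\sum_A|\widehat\Psi(A)|\leq2^{L/2}$, and
$\E[(1+L)2^{L/2}]<\infty$. The same representation for the unbiased network, with
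$t\to\infty$, shows that $\pi(f)=\E\widehat\Psi(\emptyset)$.

We next choose $\tau$. For $\tau=0$ there is no reset in $(t-T,t]$. If
$s_1,\ldots,s_L$ are the ages of the inputs at time $t$, then
\[
\Psi(\varepsilon)=\prod_{l=1}^L(1-y_l-y_l\varepsilon_l),\qquad
y_l:=\tfrac12\bigl(1-\exp(-e^{-2s_l})\bigr)\in(0,\tfrac12).
\]
Thus $\E\xi_1<0<\E\xi_2$. For almost every realization of the clocks, $\Psi$ is
the same function for all sufficiently small $\tau$. By dominated convergence,
both inequalities persist for some $\tau>0$. We fix this value, which does not
depend on $p$.

The event $E_t:=\{T<t/2,\ n\geq t/4\}$ fails with exponentially small
probability. Conditioning on the clocks and applying
Lemma~\ref{lem:correlation}, we obtain
\begin{equation}\label{eq:lower}
\E f(X_t)-\pi(f)
=\E\bigl[\one_{E_t}\bigl(\xi_1\mu_1(n)+\xi_2\mu_2(n)\bigr)\bigr]
+O\bigl(\omega(t)^3\bigr).
\end{equation}
Moreover, $n/t\to1$ in probability.

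In case (i), $\mu_1=0$ by symmetry. The recursion
$\E\wS_{k+1}^2=(1+2\alpha/k)\E\wS_k^2+1$, with $\wS_1^2=1$, has the well-known
asymptotics \cite{ST,Bercu}
\[
\E\wS_k^2\sim\frac k{1-2\alpha},\qquad
\E\wS_k^2\sim k\log k,\qquad
\E\wS_k^2\sim\frac{k^{2\alpha}}{(2\alpha-1)\Gamma(2\alpha)},
\]
for $\alpha<1/2$, $\alpha=1/2$ and $\alpha>1/2$ respectively. Therefore
\[
\lim_{k\to\infty}\frac{\mu_2(k)}{\omega(k)^2}=K_\alpha:=
\begin{cases}
\alpha(1-\alpha)/(1-2\alpha),&\alpha<1/2,\\
1/4,&\alpha=1/2,\\
\alpha^2/\bigl((2\alpha-1)\Gamma(2\alpha)\bigr),&\alpha>1/2.
\end{cases}
\]
This limit is nonzero because $\alpha\neq0$. The variable
$\one_{E_t}\mu_2(n)/\omega(t)^2$ is bounded and tends to $K_\alpha$ in
probability, while $\xi_2$ has a fixed integrable law. So \eqref{eq:lower} gives
\[
\E f(X_t)-\pi(f)\sim K_\alpha\,\E\xi_2\;\omega(t)^2.
\]

In case (ii), Lemma~\ref{lem:erw} gives
$\E\wR_k=\beta_1/(k\beta_k)\sim k^{\alpha-1}/\Gamma(1+\alpha)$. We also have
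$\mu_2(k)=O(\omega(k)^2)$, and $\omega(k)^2=o(k^{\alpha-1})$ because $0<\alpha<1$.
The same argument gives
\[
\E f(X_t)-\pi(f)\sim\frac{\alpha\,\E\xi_1}{\Gamma(1+\alpha)}\,t^{2p-2}.
\]
In both cases $W_{1,H}(\Law(X_t),\pi)\geq|\E f(X_t)-\pi(f)|$, which completes the
proof.
\end{proof}

\begin{remark}
For $p>3/4$ we have $t^{2p-2}\asymp\omega(t)$. In this range, part (ii) shows that
the rate in Theorem~\ref{thm:endogenous}(ii), which does not use \eqref{eq:C}, is
also optimal.
\end{remark}

\end{document}
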